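# On Uniform Global Error Bounds for Convex and Nonconvex Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper characterizes the solvable inclusions $0\in F(x)$, where $F$ is a multifunction with closed graph between Banach spaces, that stay solvable and have a uniform global error bound under small perturbations. No convexity is assumed. It is shown that this happens for affine perturbations, or equivalently for Lipschitz perturbations, if and only if a constant $\rho(F)$ of the unperturbed system is positive. For Lipschitz perturbations $\rho(F)$ is the exact radius, and a sharp bound on the perturbed condition numbers is obtained. When the graph is convex, the criterion becomes a dichotomy that extends a theorem of Hu from one inequality to arbitrary convex constraints, and the exact radius for affine perturbations is also found. For polynomial systems in $R^n$ with closed cone constraints, a necessary and sufficient condition is given for a uniform global error bound when all coefficients are perturbed.

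**Key words:** Global error bound; Multifunction; Polynomial system; Distance to ill-posedness

## 1. Introduction

A global error bound estimates the distance to the solution set of a system by a multiple of the residual, and the best multiple serves as a condition number. Because data are seldom exact, one wants to know when all nearby systems are solvable and share one bound. Such a system is called well-conditioned.

Luo and Tseng [14] answered this question for finitely many linear inequalities, and Deng [2] treated systems of real-valued convex functions. Hu [8, Theorem 1] considered a closed proper convex function $g$ on $R^n$ with $\mathrm{dom}(g^*)$ closed, and perturbations of $\mathrm{epi}(g^*)$. The inequality $g\le0$ is then well-conditioned exactly when it has a Slater point and a bounded solution set, or the recession function $g^\infty$ has a Slater point. Related work covers error bounds for convex multifunctions [13], and their stability for conic linear systems [21] and for convex inequalities in Banach spaces [11, 12, 20]. Kruger, López and Théra [11] give lower and upper estimates for a radius of global error bounds of a convex function. For nonconvex problems there are radius theorems for metric regularity at a point [4, 6, 9] and at infinity [15]. There are also Hölder global error bounds for polynomials [3], with a stability analysis for shifts of the constant term [7].

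In this paper we remove the convexity from Hu's theorem and replace the inequality by any inclusion with closed graph between Banach spaces. Theorem 1 characterizes well-conditionedness. For Lipschitz perturbations it also gives the exact radius and a sharp condition number, and it shows that mere persistence of solutions already forces a uniform linear bound. Theorem 2 shows that the dichotomy of [8, 14] holds for every closed convex inclusion, including equations and semidefinite constraints; Hu's theorem is a special case, with no assumption on $\mathrm{dom}(g^*)$. Theorem 3 extends the theorem of Luo and Tseng to polynomial systems of any degrees with closed cone constraints. Theorem 4 computes the affine radius in the convex case. To our knowledge, these characterizations are new in this generality.

## 2. Notation and preliminaries

Let $X$ and $Y$ be nonzero real Banach spaces, and let $B$ denote the closed unit ball of either space. Throughout, $F:X\rightrightarrows Y$ has a closed graph $\operatorname{gph}F$. We call $F$ convex if its graph is convex. The solution set is $S(F)=\{x:0\in F(x)\}$ and the residual is $r(x,F)=d(0,F(x))$. If $S(F)\ne\emptyset$, the smallest global error bound is

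$$\tau(F)=\sup\{d(x,S(F))/\|y\| : (x,y)\in\operatorname{gph}F,\ y\neq0\}.$$

We use $\sup\emptyset=0$ and $\inf\emptyset=\infty$. The notation $x^*_x$ means a functional of norm one with $\langle x^*_x,x\rangle=\|x\|$.

For a Lipschitz map $h:X\to Y$ with smallest Lipschitz constant $\operatorname{lip}h$, put $\|h\|_L=\max\{\|h(0)\|,\operatorname{lip}h\}$. Thus $\|h(x)\|\le\|h\|_L(1+\|x\|)$. The perturbation neighborhoods are

$$\mathcal L(\epsilon)=\{h:\|h\|_L\le\epsilon\},\qquad \mathcal A(\epsilon)=\{h\in\mathcal L(\epsilon):h\text{ is affine}\}.$$

We say that $F$ is well-conditioned under a set $\mathcal H$ of perturbations if $S(F+h)\ne\emptyset$ for all $h\in\mathcal H$ and $\sup_{h\in\mathcal H}\tau(F+h)<\infty$.

For $(\bar x,\bar y)\in\operatorname{gph}F$, the rate of surjection $\operatorname{sur}F(\bar x|\bar y)$ is the supremum of the numbers $c>0$ such that

$$y+ctB\subset F(x+tB)\tag{1}$$

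for all $(x,y,t)$ near $(\bar x,\bar y,0)$ with $(x,y)\in\operatorname{gph}F$ and $t>0$. The central quantity of this paper is

$$\rho(F)=\inf_{(x,y)\in\operatorname{gph}F}\max\Big\{\operatorname{sur}F(x|y),\ \frac{\|y\|}{1+\|x\|}\Big\}.$$

So $\rho(F)\ge c$ means that $\operatorname{sur}F(x|y)\ge c$ at every point of the graph with $\|y\|<c(1+\|x\|)$. Subgradient bounds on a region of similar shape are used for convex functions in [11, Section 3]. A similar combination of a residual and a least singular value appears in the condition number of [1].

We need the following known results. Parts (a) and (b) are in [4, 10], (c) is in [19, Theorem 9.43 and Example 9.44], (d) is Ekeland's principle [5], and (e) is the Robinson–Ursescu theorem [18].

LEMMA 1. *(a) $\operatorname{sur}F(x|y)$ is the reciprocal of the infimum of the numbers $T>0$ such that $d(u,F^{-1}(v))\le T\,d(v,F(u))$ for all $(u,v)$ near $(x,y)$.*

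*(b) (Milyutin) If $h$ is Lipschitz, then $\operatorname{sur}(F+h)(x|y+h(x))\ge\operatorname{sur}F(x|y)-\operatorname{lip}h$.*

*(c) Let $F(x)=q(x)-K$, where $q:R^n\to R^m$ is $C^1$, $K$ is closed, and the norms are Euclidean. Let $N_K$ be the limiting normal cone. For $x\in S(F)$,*

$$\operatorname{sur}F(x|0)=\inf\{\|\nabla q(x)^T\lambda\|:\lambda\in N_K(q(x)),\ \|\lambda\|=1\}.$$

*(d) Let $\phi\ge0$ be a continuous function on a complete metric space with metric $m$. For each point $\xi_0$ there is a point $\xi$ with $\phi(\xi)+m(\xi,\xi_0)\le\phi(\xi_0)$ and $\phi(\xi')+m(\xi',\xi)>\phi(\xi)$ for all $\xi'\ne\xi$.*

*(e) If $F$ is convex, $0\in\operatorname{int}F(X)$ and $x_0\in S(F)$, then $0\in\operatorname{int}F(x_0+B)$.* □

Part (b) and the growth bound on $h$ give

$$\rho(F+h)\ge\rho(F)-\|h\|_L.\tag{2}$$

## 3. The main results

LEMMA 2. *Let $0<c<\infty$ and $\rho(F)\ge c$. If $(x,y)\in\operatorname{gph}F$ and $\|y\|<c(1+\|x\|)$, then $S(F)\neq\emptyset$ and $d(x,S(F))\le\|y\|/c$. Furthermore, whenever $S(F)\ne\emptyset$,*

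$$\tau(F)\le c^{-1}\max\{1,d(0,S(F))\}.$$

*Proof.* We may assume $y\ne0$. Choose $c'<c$ with $\|y\|<c'(1+\|x\|)$. The set $\{(u,s)\in X\times[0,1]:sy\in F(u)\}$ is complete in the metric $\max\{c'\|u-u'\|,\|y\||s-s'|\}$. Apply Lemma 1(d) to $\phi(u,s)=s\|y\|$, starting from $(x,1)$. The resulting point $(u,s)$ satisfies $c'\|u-x\|\le(1-s)\|y\|$. Hence

$$s\|y\|\le\|y\|-c'\|u-x\|<c'(1+\|u\|),$$

and so $\operatorname{sur}F(u|sy)\ge c>c'$. If $s>0$, then for small $\theta>0$ there is $u'$ with $(s-\theta)y\in F(u')$ and $c'\|u'-u\|\le\theta\|y\|$. The point $(u',s-\theta)$ violates the strict inequality in Lemma 1(d). Therefore $s=0$, $u\in S(F)$ and $\|u-x\|\le\|y\|/c'$. Letting $c'\uparrow c$ proves the first claim.

At the remaining points of the graph we have $1+\|x\|\le\|y\|/c$. The second claim then follows from $d(x,S(F))\le\|x\|+d(0,S(F))$. □

LEMMA 3. *Let $S(F)\ne\emptyset$, $D=d(0,S(F))$, and $0\le\epsilon<c\le\rho(F)$ with $c<\infty$. For every $h\in\mathcal L(\epsilon)$ we have $S(F+h)\ne\emptyset$ and*

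$$d(0,S(F+h))\le\frac{cD+\epsilon}{c-\epsilon},\qquad \tau(F+h)\le\frac{\max\{c-\epsilon,\ cD+\epsilon\}}{(c-\epsilon)^2}.$$

*Proof.* The bounds are continuous in $\epsilon$, so we may assume $\|h\|_L<\epsilon$. Choose an integer $N$ with $\epsilon/N<c-\epsilon$. For $0\le k\le N$ put $F_k=F+(k/N)h$ and $c_k=c-k\epsilon/N$. By (2), $\rho(F_k)\ge c_k$.

Start from any $x_0\in S(F)$. Given $x_k\in S(F_k)$ with $k<N$, the vector $h(x_k)/N$ belongs to $F_{k+1}(x_k)$. Its norm is less than $(\epsilon/N)(1+\|x_k\|)$, and $\epsilon/N<c_{k+1}$. Lemma 2 gives $x_{k+1}\in S(F_{k+1})$ with

$$1+\|x_{k+1}\|\le(1+\|x_k\|)\Big(1+\frac{\epsilon}{Nc_{k+1}}\Big)=(1+\|x_k\|)\frac{c_k}{c_{k+1}}.$$

The product telescopes to $1+\|x_N\|\le c(1+\|x_0\|)/(c-\epsilon)$. Taking the infimum over $x_0$ proves the first bound. The second follows from Lemma 2, since $\rho(F+h)\ge c-\epsilon$. □

LEMMA 4. *(a) Let $0<T<\infty$. If $S(F-v)\ne\emptyset$ and $\tau(F-v)\le T$ for all $v\in Y$ near $0$, then $\operatorname{sur}F(x|0)\ge1/T$ for all $x\in S(F)$.*

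*(b) Let $0<c<\infty$. If $\operatorname{sur}(F+h)(x|0)\ge2c$ for all $h\in\mathcal A(c)$ and $x\in S(F+h)$, then $\rho(F)\ge c$.*

*Proof.* Part (a) follows from Lemma 1(a), because $S(F-v)=F^{-1}(v)$. For (b), let $(x,y)\in\operatorname{gph}F$ with $\|y\|<c(1+\|x\|)$, and set

$$h(u)=-\frac{1+\langle x^*_x,u\rangle}{1+\|x\|}\,y.$$

Then $h\in\mathcal A(c)$ and $h(x)=-y$, so $x\in S(F+h)$. Lemma 1(b), applied to $F+h$ and $-h$, gives $\operatorname{sur}F(x|y)\ge c$. □

The next lemma constructs a perturbation with a solution that does not persist. The idea of combining Ekeland's principle with a radial perturbation comes from the local radius theorems [6, 9]. Here the perturbation must also move a possibly remote point of the graph to level zero, with no increase in its norm.

LEMMA 5. *If $\rho(F)<\epsilon$, then there are $h$ with $\|h\|_L<\epsilon$, a point $x\in S(F+h)$, a unit vector $e\in Y$ and $\beta>0$ such that*

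$$d(x,S(F+h-te))\ge\beta\quad\text{for all }0<t\le\beta.$$

*Proof.* Choose $(\bar x,\bar y)\in\operatorname{gph}F$ and numbers $s_0<s<\epsilon$ with $\operatorname{sur}F(\bar x|\bar y)<s_0$ and $\|\bar y\|<s(1+\|\bar x\|)$. Fix $\theta\in(0,1)$ with $s_0\le(1-\theta)s$. There are $(x_1,y_1)\in\operatorname{gph}F$ arbitrarily near $(\bar x,\bar y)$, arbitrarily small $t_1>0$, and $z\notin F(x_1+t_1B)$ with $\|z-y_1\|\le s_0t_1$.

Apply Lemma 1(d) to $\phi(u,v)=\|v-z\|$ on $\operatorname{gph}F$, with the metric $s_0\|u-u'\|+\theta\|v-v'\|$ and the starting point $(x_1,y_1)$. We obtain $(x,y)\in\operatorname{gph}F$ with $\|x-x_1\|\le t_1$, $\|y-y_1\|\le s_0t_1/\theta$, and

$$\|v-z\|+s_0\|u-x\|+\theta\|v-y\|\ge\|y-z\|\quad\text{for all }(u,v)\in\operatorname{gph}F.$$

Since $z\notin F(x)$, we have $y\ne z$. By taking $(x_1,y_1,t_1)$ close enough to $(\bar x,\bar y,0)$, we also have $\|y\|<s(1+\|x\|)$. Put $e=(z-y)/\|z-y\|$. Substituting $v=y+\mu e$ in the last display shows that

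$$y+\mu e\in F(u),\ \ 0\le\mu\le\|z-y\|\quad\Longrightarrow\quad\mu\le s\|u-x\|.\tag{3}$$

Choose $\beta>0$ with $(1+s)\beta\le\|z-y\|$ and $\|y\|+2s\beta\le s(1+\|x\|)$. Define a curve $\psi:[0,\infty)\to Y$ as follows. On $[0,\beta]$ let $\psi(t)=-y-ste$. After time $\beta$ the curve moves straight to $0$ with speed $s$ and then stays there. It is $s$-Lipschitz, and

$$\|\psi(t)\|\le\max\{0,\|y\|+2s\beta-st\}\quad\text{for all }t\ge0.$$

Let $h(u)=\psi(\|u-x\|)$. Then $\operatorname{lip}h\le s$ and $\|h(0)\|=\|\psi(\|x\|)\|\le s$. Also $h(x)=-y$, so $x\in S(F+h)$.

Suppose that $te\in F(u)+h(u)$ with $\|u-x\|\le\beta$ and $0<t\le\beta$. Then $y+\mu e\in F(u)$ for $\mu=t+s\|u-x\|$, and $\mu\le\|z-y\|$. This contradicts (3). □

THEOREM 1. *Let $F:X\rightrightarrows Y$ have a closed graph and let $S(F)\ne\emptyset$. The following statements are equivalent.*

*(a) $\rho(F)>0$.*

*(b) For some $\epsilon>0$, $F$ is well-conditioned under $\mathcal A(\epsilon)$.*

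*(c) For some $\epsilon>0$, $F$ is well-conditioned under $\mathcal L(\epsilon)$.*

*(d) For some $\epsilon>0$, all $h\in\mathcal L(\epsilon)$ and all $x\in S(F+h)$ satisfy $d(x,S(F+h-v))\to0$ as $v\to0$ in $Y$.*

*The supremum of the admissible $\epsilon$ equals $\rho(F)$ in both (c) and (d). If $0\le\epsilon<\rho=\rho(F)<\infty$ and $D=d(0,S(F))$, then*

$$\sup_{h\in\mathcal L(\epsilon)}\tau(F+h)\le\frac{\max\{\rho-\epsilon,\ \rho D+\epsilon\}}{(\rho-\epsilon)^2}.\tag{4}$$

*For each such triple $(\rho,D,\epsilon)$ there is an $F$ for which equality holds.*

*Proof.* Let $\epsilon<\rho(F)$. Lemma 3 gives (c) and (4). It also gives a common bound $T$ on $\mathcal L(\epsilon')$ for some $\epsilon'>\epsilon$. If $h\in\mathcal L(\epsilon)$, $x\in S(F+h)$ and $\|v\|\le\epsilon'-\epsilon$, then $d(x,S(F+h-v))\le T\|v\|$. Hence (d) holds.

Let $\epsilon>\rho(F)$, and take $h,x,e,\beta$ from Lemma 5. Then (d) fails for this $\epsilon$. For small $t>0$ we have $h-te\in\mathcal L(\epsilon)$ and $-te\in(F+h-te)(x)$. So either $S(F+h-te)=\emptyset$ or $\tau(F+h-te)\ge\beta/t$, and (c) fails too. This proves the radius formulas and the equivalence of (a), (c) and (d).

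(c) $\Rightarrow$ (b) is immediate.

(b) $\Rightarrow$ (a). Let $T>0$ be a common bound on $\mathcal A(\epsilon)$ and put $c=\min\{\epsilon/2,1/(2T)\}$. For $h\in\mathcal A(c)$, Lemma 4(a) gives $\operatorname{sur}(F+h)(x|0)\ge2c$ on $S(F+h)$. Lemma 4(b) then gives $\rho(F)\ge c$.

For equality in (4), let $X=Y=R$. Let $\operatorname{gph}F$ consist of the line $y=\rho(D-x)$ and the isolated point $(0,-\rho)$. Then $\rho(F)=\rho$ and $S(F)=\{D\}$. Take $h(x)=\epsilon(1+x)$. The only solution of $0\in(F+h)(x)$ is $(\rho D+\epsilon)/(\rho-\epsilon)$. In the definition of $\tau(F+h)$, the line gives the ratio $1/(\rho-\epsilon)$ and the isolated point gives $(\rho D+\epsilon)/(\rho-\epsilon)^2$. □

For a $C^1$ inequality $f\le0$ on $R^n$, take $F(x)=f(x)+R_+$. Lemma 1(c) gives

$$\rho(F)=\inf_x\max\{\|\nabla f(x)\|,\ |f(x)|/(1+\|x\|)\}.$$

Slater and recession conditions are not sufficient here. The function $f(x)=x_2^3-1$ on $R^2$ tends to $-\infty$ superlinearly along a ray, yet the points $(x_1,0)$ show that $\rho(F)=0$.

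We turn to convex $F$. Let $\gamma(F)$ be the supremum of the numbers $c\geq 0$ for which (1) holds for all $(x,y)\in\operatorname{gph}F$ and all $t>0$. Clearly $\gamma(F)\le\rho(F)$. Let $F^\infty$ be the multifunction whose graph is the recession cone of $\operatorname{gph}F$. By convexity, if (1) holds for some $(x,y)\in\operatorname{gph}F$ and $t>0$, then it holds at that point for all smaller $t>0$. The estimate of $\tau(F)$ in part (a) below is Robinson's [17].

LEMMA 6. *Let $F$ be convex.*

*(a) If $\eta B\subset F(MB)$ and $S(F)\subset MB$ for some $\eta,M>0$, then $\tau(F)\le2M/\eta$ and $\rho(F)\ge\eta/(6+6M)$.*

*(b) If $F$ is well-conditioned under $\mathcal A(\epsilon)$, there is $\theta>0$ with the following property. For all linear $A,A'\in\mathcal A(\epsilon)$ and $x\in S(F+A)$, the set $S(F+A')$ contains a point of norm at least $\theta\|x\|$.*

*(c) If $F$ is well-conditioned under $\mathcal A(\epsilon)$ for some $\epsilon>0$ and $S(F)$ is unbounded, then $\gamma(F)>0$.*

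*Proof.* (a) Let $(x,y)\in\operatorname{gph}F$ with $y\ne0$. Choose $x'\in MB$ with $-\eta y/\|y\|\in F(x')$. The point $x''=(\eta x+\|y\|x')/(\eta+\|y\|)$ lies in $S(F)$, and $x-x''=(\|y\|/\eta)(x''-x')$. Thus $\tau(F)\le2M/\eta$, and $\|x\|\le M+2M\|y\|/\eta$ on the graph.

At each point of the graph with $\|y\|<\eta/2$ we therefore have $\|x\|\le2M$ and $y+(\eta/2)B\subset F(x+3MB)$. Hence $\operatorname{sur}F(x|y)\ge\eta/(6M)$ at all these points. Now put $c=\eta/(6+6M)$. On the graph, $\|y\|<c(1+\|x\|)$ implies $\|y\|<\eta/6+\|y\|/3$, so $\|y\|<\eta/2$. It follows that $\rho(F)\ge c$.

(b) Let $T>0$ be a common bound on $\mathcal A(\epsilon)$. Note that $(A'-A)x\in(F+A')(x)$. If $T\|A-A'\|\le1/4$, then $S(F+A')$ contains a point within $\|x\|/2$ of $x$. In general, divide the segment from $A$ to $A'$ into $N\ge8T\epsilon$ equal parts and take $\theta=2^{-N}$.

(c) Put $\eta=\min\{\epsilon,1/(4T)\}$, with $T$ as in (b). Let $0\neq x\in S(F)$, $v\in B$ and $Au=-\eta\langle x^*_x,u\rangle v$. As in (b), there is $u\in S(F+A)$ with $\|u-x\|\le\|x\|/2$. Then $\eta\langle x^*_x,u\rangle v\in F(u)$ and $\langle x^*_x,u\rangle\ge\|x\|/2$. Taking a convex combination with $(x,0)$ gives $(\eta\|x\|/2)v\in F(u')$ for some $u'$ with $\|u'\|\le3\|x\|/2$.

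Since $S(F)$ is unbounded, $(\eta M/3)B\subset F(MB)$ for arbitrarily large $M$. Fix $(x',y')\in\operatorname{gph}F$. If such an $M$ is large enough and $t=M+\|x'\|$, then

$$y'+(\eta t/4)B\subset(\eta M/3)B\subset F(x'+tB).$$

By convexity, (1) holds at $(x',y')$ with $c=\eta/4$ for all $t>0$. □

THEOREM 2. *Let $F:X\rightrightarrows Y$ have a closed convex graph and let $S(F)\ne\emptyset$. The following statements are equivalent.*

*(a) Either $S(F)$ is bounded and $0\in\operatorname{int}F(X)$, or $\gamma(F)>0$.*

*(b) For some $\epsilon>0$, $F$ is well-conditioned under $\mathcal A(\epsilon)$, or equivalently under $\mathcal L(\epsilon)$ for some $\epsilon>0$.*

*If $X$ is reflexive, then $\gamma(F)=\sup\{c\ge0:cB\subset F^\infty(B)\}$, and $\gamma(F)>0$ if and only if $F^\infty(X)=Y$.*

*Proof.* (a) $\Rightarrow$ (b). We have $\rho(F)>0$, by Lemmas 1(e) and 6(a) in the first case and by $\rho(F)\ge\gamma(F)$ in the second. Apply Theorem 1.

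(b) $\Rightarrow$ (a). Constant perturbations show that $0\in\operatorname{int}F(X)$. If $S(F)$ is unbounded, apply Lemma 6(c).

If $cB\subset F^\infty(B)$, then clearly $\gamma(F)\ge c$. Conversely, let $X$ be reflexive, $c<\gamma(F)$, $v\in cB$ and $(x,y)\in\operatorname{gph}F$. For each integer $k\geq1$ there is $w_k\in B$ with $y+kv\in F(x+kw_k)$. By convexity, $(x+tw_k,y+tv)\in\operatorname{gph}F$ for $0\le t\le k$. The graph is weakly closed, so any weak cluster point $w$ of $(w_k)$ satisfies $w\in B$ and $v\in F^\infty(w)$. The last assertion follows from Lemma 1(e) applied to $F^\infty$. □

To recover Hu's theorem, index $\mathrm{epi}(g^*)$ as $\{(a(u),b(u)):u\in U\}$. Let $Y=\ell^\infty(U)$ and

$$F(x)=\{y\in Y:y(u)\ge a(u)^Tx-b(u)\text{ for all }u\in U\}.$$

Then $F$ is closed and convex, and $r(x,F)=\max\{g(x),0\}$. The set $\mathcal A(\epsilon)$ corresponds exactly to the perturbations of $a$ and $b$ of supremum norm at most $\epsilon$, which are the ones used in [8]. The condition $0\in\operatorname{int}F(X)$ is the Slater condition. Also $F^\infty(w)=\{v:v(u)\ge a(u)^Tw\text{ for all }u\}$, so $F^\infty$ is onto exactly when $g^\infty(w)<0$ for some $w$. Thus [8, Theorem 1] holds whether or not $\mathrm{dom}(g^*)$ is closed.

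Next we consider polynomial data, whose perturbations need not be globally Lipschitz. Fix integers $d_i\ge1$ and nonempty closed cones $K_i\subset R^{m_i}$, not necessarily convex, for $i=1,\dots,l$. Let $\mathcal P$ be the finite-dimensional space of tuples $p=(p_1,\dots,p_l)$ of polynomial maps $p_i:R^n\to R^{m_i}$ of degree at most $d_i$. Put $K=K_1\times\dots\times K_l$ and $F_p(x)=p(x)-K$, with Euclidean norms. This format covers equations, inequalities, matrix inequalities and complementarity constraints.

Capital letters denote homogenizations, so $P_i(t,w)=t^{d_i}p_i(w/t)$. We use the following facts from [19, Chapter 6]: $N_K$ has a closed graph and is the product of the $N_{K_i}$, and $N_{K_i}(y)\ne\{0\}$ exactly when $y\in\operatorname{bd}K_i$. Since $K_i$ is a cone, we also have $N_{K_i}(ty)=N_{K_i}(y)$ for $t>0$, and $\lambda^Ty=0$ for $\lambda\in N_{K_i}(y)$.

THEOREM 3. *Let $p\in\mathcal P$ and $S(F_p)\ne\emptyset$. The following statements are equivalent.*

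*(a) For every unit vector $z=(t,w)$ with $t\ge0$ and $P(z)\in K$, and every nonzero $\mu\in N_K(P(z))$:*

*(i) $\nabla P(z)^T\mu\ne0$;*

*(ii) $\nabla_wP(z)^T\mu\ne0$ if $t=0$ and $P_j(z)\in\operatorname{bd}K_j$ for some $j$ with $d_j=1$.*

*(b) For all $q$ in some neighborhood of $p$ in $\mathcal P$, the set $S(F_q)$ is nonempty and $\tau(F_q)$ is uniformly bounded.*

*Proof.* We show that both statements are equivalent to the following one.

(c) There are $\sigma>0$ and an open neighborhood $V$ of $p$ such that $\operatorname{sur}F_q(x|0)\ge\sigma$ for all $q\in V$ and $x\in S(F_q)$.

(b) $\Rightarrow$ (c) is Lemma 4(a).

(c) $\Rightarrow$ (b). Affine maps belong to $\mathcal P$. Choose $c\in(0,\sigma/2]$ such that $q+h\in V$ for all $h\in\mathcal A(c)$ and all $q$ near $p$. Lemma 4(b) gives $\rho(F_q)\ge c$ for these $q$. Fix $x_0\in S(F_p)$. The vector $q(x_0)-p(x_0)$ lies in $F_q(x_0)$, and its norm is less than $c$ for $q$ near $p$. Lemma 2 now gives $d(x_0,S(F_q))\le1$ and $\tau(F_q)\le(1+\|x_0\|)/c$.

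To compare (a) and (c), let $z=(t,w)$ be a unit vector with $t>0$, and put $x=w/t$. Then $Q_i(z)=t^{d_i}q_i(x)$ and $\nabla_wQ_i(z)=t^{d_i-1}\nabla q_i(x)$. By Lemma 1(c), statement (c) says that

$$\|\nabla_wQ(z)^T\mu\|\ge\sigma\|\lambda\|,\qquad\text{where }\lambda_i=t^{d_i-1}\mu_i,\tag{5}$$

for all $q\in V$, all such $z$ with $Q(z)\in K$, and all $\mu\in N_K(Q(z))$.

(a) $\Rightarrow$ (c). Otherwise there are $q^k\to p$, points $z_k=(t_k,w_k)$ as above, and unit vectors $\mu^k\in N_K(Q^k(z_k))$ with

$$\|\nabla_wQ^k(z_k)^T\mu^k\|<\|\lambda^k\|/k\le1/k.$$

Passing to a subsequence, assume $z_k\to z$ and $\mu^k\to\mu$. Then $P(z)\in K$, $0\neq\mu\in N_K(P(z))$ and $\nabla_wP(z)^T\mu=0$. Euler's identity gives

$$t_k\,\partial_tQ^k(z_k)^T\mu^k+w_k^T\nabla_wQ^k(z_k)^T\mu^k=\sum_id_i\,Q_i^k(z_k)^T\mu_i^k=0.$$

Hence $|\partial_tQ^k(z_k)^T\mu^k|\le\|\lambda^k\|/(kt_k)$. By (i) the left side has a nonzero limit, so $\|\lambda^k\|/t_k\to\infty$. In particular, $t_k\to0$.

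If $d_i\ge2$, then $\|\lambda_i^k\|\le t_k$. So for some $j$ with $d_j=1$ we have $\mu_j^k\ne0$ for infinitely many $k$. For these $k$ we have $Q^k_j(z_k)\in\operatorname{bd}K_j$, and therefore $P_j(z)\in\operatorname{bd}K_j$. This contradicts (ii).

(c) $\Rightarrow$ (a). Let $q\in V$, let $z=(t,w)$ be a unit vector with $t\ge0$ and $Q(z)\in K$, and let $\mu\in N_K(Q(z))$. Choose orthogonal matrices $O_k\to I$ such that $z_k=O_k^{-1}z$ has a positive first coordinate. The map $Q^k=Q\circ O_k$ is the homogenization of some $q^k\in\mathcal P$, and $q^k\to q$. Moreover,

$$Q^k(z_k)=Q(z),\qquad\nabla Q^k(z_k)^T\mu=O_k^T\nabla Q(z)^T\mu.$$

So (5) applies to $q^k,z_k,\mu$ for large $k$. Taking $q=p$ proves (i). Letting $k\to\infty$ shows that, for every $q\in V$,

$$\|\nabla_wQ(z)^T\mu\|\ge\sigma\|\mu_j\|\quad\text{whenever }d_j=1.\tag{6}$$

Suppose that (ii) fails for some $z=(0,w)$, $\mu$ and $j$. By (6), $\mu_j=0$. Choose $i\ne j$ with $\mu_i\ne0$, and a nonzero $\nu\in N_{K_j}(P_j(z))$. Put $a=\nabla_wP_j(z)^T\nu$. Since $P_j$ is linear and $t=0$, we have $a^Tw=\nu^TP_j(z)=0$. For $s>0$, let $q$ agree with $p$ except that

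$$q_i(x)=p_i(x)-s\,(a^Tx)(w^Tx)^{d_i-1}\mu_i/\|\mu_i\|^2.$$

As $a^Tw=0$ and $\|w\|=1$, we get $Q(z)=P(z)$ and $\nabla_wQ_i(z)^T\mu_i=\nabla_wP_i(z)^T\mu_i-sa$. Let $\mu'$ be $\mu$ with its $j$th block replaced by $s\nu$. Then $\mu'\in N_K(Q(z))$, $\mu'_j\ne0$ and $\nabla_wQ(z)^T\mu'=0$. For small $s$ this contradicts (6). □

For linear inequalities, (i) is the Slater condition. Condition (ii) then says that the solution set is bounded or the homogeneous system is strictly solvable, and we recover the criterion of [14]. When all $d_i\ge2$, condition (ii) is void. For instance, a solvable inequality $x^THx+2b^Tx+\alpha\le0$, with $H$ symmetric, is well-conditioned under perturbations of $H,b,\alpha$ if and only if $\begin{pmatrix}\alpha&b^T\\ b&H\end{pmatrix}$ is nonsingular.

Finally, we compute the radius for affine perturbations when $F$ is convex. Put

$$\rho_A(F)=\sup\{\epsilon>0:F\text{ is well-conditioned under }\mathcal A(\epsilon)\},$$

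$$\kappa(F)=\liminf_{\|x\|\to\infty}\frac{r(x,F)}{\|x\|},\qquad\delta(F)=\inf\{\|h\|_L:h\text{ affine},\ S(F+h)=\emptyset\}.$$

The number $\delta(F)$ is Renegar's distance to ill-posedness [16], studied for convex multifunctions in [4]. Theorem 1 gives $\rho(F)\le\rho_A(F)\le\delta(F)$ for every solvable inclusion, convex or not.

THEOREM 4. *Let $F:X\rightrightarrows Y$ have a closed convex graph and let $S(F)\ne\emptyset$.*

*(a) If $S(F)$ is bounded, then $\rho_A(F)=\min\{\kappa(F),\delta(F)\}$.*

*(b) If $S(F)$ is unbounded, then $\rho_A(F)=\rho(F)=\gamma(F)$.*

*Proof.* (a) Suppose that $F$ is well-conditioned under $\mathcal A(\epsilon)$ and $\kappa(F)<\epsilon$. There are points $(x,y)\in\operatorname{gph}F$ with $\|x\|$ arbitrarily large and $\|y\|\le\epsilon\|x\|$. The operator $Au=-\langle x^*_x,u\rangle y/\|x\|$ belongs to $\mathcal A(\epsilon)$, and $x\in S(F+A)$. Lemma 6(b) with $A'=0$ makes $S(F)$ unbounded, a contradiction. Hence $\rho_A(F)\le\min\{\kappa(F),\delta(F)\}$.

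Conversely, let $0<\epsilon<\epsilon'<\min\{\kappa(F),\delta(F)\}$. For $h\in\mathcal A(\epsilon')$ the set $S(F+h)$ is nonempty, and its points satisfy $r(x,F)\le\epsilon'(1+\|x\|)$. So all these sets lie in one ball $MB$. For $h\in\mathcal A(\epsilon)$ it follows that $(\epsilon'-\epsilon)B\subset(F+h)(MB)$. Lemma 6(a) gives $\tau(F+h)\le2M/(\epsilon'-\epsilon)$.

(b) We know that $\gamma(F)\le\rho(F)\le\rho_A(F)$. Suppose that $\gamma(F)<c<\epsilon<\rho_A(F)$. There are $(x,y)\in\operatorname{gph}F$, $t>0$ and a point of $y+ctB$ outside the convex set $F(x+tB)$. This set has interior points, since $\gamma(F)>0$ by Lemma 6(c). Separation gives a functional $y^*$ of norm one with $\langle y^*,v-y\rangle\le ct$ for $v\in F(x+tB)$. By convexity of the graph,

$$\langle y^*,v-y\rangle\le ct+c\|u-x\|\quad\text{for all }(u,v)\in\operatorname{gph}F.$$

Now separate the convex set $\{(u,\langle y^*,v-y\rangle):(u,v)\in\operatorname{gph}F\}$ from the open strict epigraph of $u\mapsto ct+c\|u-x\|$. This yields $x^*$ with $\|x^*\|\le c$ such that $\langle y^*,v\rangle-\langle x^*,u\rangle$ is bounded above on $\operatorname{gph}F$.

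Choose $e\in Y$ with $\langle y^*,e\rangle=1$ and $\|e\|<\epsilon/c$, and put $Au=-\langle x^*,u\rangle e$. Then $\|A\|<\epsilon$, and $y^*$ is bounded above on the range of $F+A$. Hence $\gamma(F+A)=0$.

On the other hand, $F+A$ is well-conditioned under $\mathcal A(\epsilon-\|A\|)$, and $S(F+A)$ is unbounded by Lemma 6(b). Lemma 6(c) gives $\gamma(F+A)>0$, a contradiction. □
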